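\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sinc}{sinc}

\title{Bi-directional Mendelian Randomization with Random Signs:\\
A Sharp Threshold for Exact Inference under Heritable Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mo and Zhao (2026) identify bi-directional causal effects from GWAS summary data when direct genetic effects are i.i.d.\ across variants and independent across traits. That assumption excludes both heritable confounding and shared functional enrichment. We assume instead that genetic effects have independent fair signs, one for each source and linkage disequilibrium block, and we leave their sizes arbitrary. The model has two traits in stable feedback, $k$ heritable confounders with loadings in general position, and $q$ auxiliary traits that the two traits do not affect. The blocks have independent Gaussian errors of known covariance. We prove that non-trivial exact inference is possible if and only if $k\le q$. When $k\le q$, we construct a randomised confidence set for the causal effects and loadings whose finite-sample coverage equals the nominal level for all effect sizes. If the blocks are also i.i.d.\ with finite variance and satisfy a generic separation condition, then both effects are identified, the intervals have root-$N$ length, and the local power bound for exact tests is attained. When $k>q$, every exact test has power equal to its size, and identification fails on a weakly dense set of heavy-tailed effect distributions. The threshold is that of real phase retrieval.

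\medskip
\noindent\textbf{Keywords:} Correlated pleiotropy; Feedback systems; Functional enrichment; Negative controls; Phase retrieval; Similar tests.
\end{abstract}

\section{Introduction}

Mendelian randomization (MR) is difficult when two traits may affect each other, because a variant associated with one trait need not be a valid instrument for it. Mo and Zhao (2026) avoid choosing instruments by treating genome-wide association study (GWAS) estimates as a noisy independent component analysis (ICA) model. Their independent direct effect (InDiE) model takes the direct effects on the two traits to be independent of each other and i.i.d.\ along the genome.

Two features of complex traits conflict with this model. The first is heritable confounding: an unmeasured heritable factor may affect both traits (O'Connor and Price, 2018; Morrison et al., 2020; Darrous et al., 2021). The second is shared enrichment. Effect sizes vary with functional annotation and linkage disequilibrium (LD), and they do so in similar ways for different traits (Finucane et al., 2015; Gazal et al., 2017). The sizes of direct effects are therefore dependent even when their signs are unrelated.

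Existing identification theory treats these features separately. A confounder adds a source, so that sources outnumber traits. Such overcomplete models are identifiable when the sources are independent and non-Gaussian (Eriksson and Koivunen, 2004; Wang and Seigal, 2024). Under independence, proxy variables can then single out a causal effect (Kivva et al., 2023; Tramontano et al., 2025). Dependent sources have been studied for square mixing matrices. Hyv\"arinen and Hurri (2004) and Kawanabe and M\"uller (2005) allow dependent variances, Mesters and Zwiernik (2024) use sign-invariant moment tensors, and Ribot et al.\ (2025) use pairwise mean independence. For inference, Ilmonen and Paindaveine (2011) give efficient signed-rank procedures in square, noiseless ICA with symmetric independent sources.

We ask how much heritable confounding can be tolerated when nothing is assumed about effect sizes. We know of no earlier answer to this question.

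\subsection{Approach and contributions}

We model the signs of the genetic effects as fair coins and treat their sizes as incidental parameters. There are $p=2+q$ observed traits and $r=p+k$ sources, and each source acts on the traits along a vector $a_l\in\R^p$.

Suppose two hyperplanes together contain all the $a_l$. Their normals define two trait contrasts that share no source, so the signs of these contrasts can be flipped separately. After correction for GWAS error, this symmetry gives bounded estimating functions that are unbiased for all effect sizes. Our main technical result (Lemma~\ref{lem:complete}) shows that these functions and overall evenness generate every bounded equality restriction of the model. Vectors in general position can be covered by two hyperplanes exactly when $r\le 2p-2$, that is, when $k\le q$. The same covering condition characterises the failure of real phase retrieval (Balan et al., 2006).

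This leads to four results, all under the model of Section~\ref{sec:model}.
\begin{enumerate}
\item If $k\le q$, both causal effects are identified for an open dense set of finite-variance effect distributions, although the sources are dependent and may outnumber the traits (Theorem~\ref{thm:id}).
\item If $k>q$, no exact test has power above its size. With only two traits, one confounder can destroy identification even for conditionally Gaussian effects (Theorem~\ref{thm:neg}).
\item If $k\le q$, there is a confidence set with exact finite-sample coverage. Its validity requires no moment, non-Gaussianity or instrument-strength condition. For i.i.d.\ blocks with a generic finite-variance law, it gives intervals of root-$N$ length (Theorem~\ref{thm:main}).
\item In the latter setting, the procedure attains the local power bound for exact tests. For two unconfounded traits in non-overlapping samples, it is as powerful near zero causal effects as a test that knows the effect distribution (Theorem~\ref{thm:opt}).
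\end{enumerate}
In this model, one auxiliary trait per heritable confounder is thus necessary and sufficient for non-trivial exact inference.

Several tools are borrowed. Removing incidental parameters with unbiased estimating functions is functional differencing (Bonhomme, 2012). The error correction follows Stefanski (1989), and the regularised weighting follows Carrasco and Florens (2000). The exact calibration adapts the heat-equation strategy of Shafer and Vovk (2001); Vor\'a\v cek and Orabona (2025) use related bets for bounded means.

Section~\ref{sec:model} gives the model. Section~\ref{sec:id} treats identification and constructs the confidence set, Section~\ref{sec:theory} gives its properties, and Section~\ref{sec:disc} concludes. All proofs are in the Supplementary Material.

\section{Bi-directional summary-data model}\label{sec:model}

\subsection{Cyclic structural model with heritable confounders}

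Let $\mathbf Y\in\R^p$ contain the two traits of interest followed by $q\ge0$ auxiliary traits. Let $\mathbf H\in\R^k$ contain the unmeasured confounders, and let $\mathbf Z$ contain the standardised genotypes. We assume
\[
\mathbf Y=B\mathbf Y+Q\mathbf H+\alpha_Y^\top\mathbf Z+\mathbf e_Y,
\qquad
\mathbf H=\alpha_H^\top\mathbf Z+\mathbf e_H,
\]
with disturbances uncorrelated with $\mathbf Z$. The matrix $B=(\beta_{jl})$ has zero diagonal, and $\beta_{jl}$ is the effect of trait $l$ on trait $j$.

\begin{assumption}[Structure]\label{as:struct}
The matrix $\mathbf I-B$ is invertible and $|\beta_{12}\beta_{21}|<1$. The auxiliary traits are negative controls: $\beta_{j1}=\beta_{j2}=0$ for $j\ge3$. Every square submatrix of $Q$ is nonsingular.
\end{assumption}

The auxiliary traits may affect each other and the two traits of interest. The total-effect matrix is
\[
A=(\mathbf I-B)^{-1}(\mathbf I\;\;Q)=(a_1,\dots,a_r),\qquad r=p+k .
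\]
The condition on $Q$ says that $A$ is in \emph{general position}: any $p$ of its columns are linearly independent. We absorb the column scales into the genetic effects, so that
\begin{equation}\label{eq:cols}
a_1=(1,\beta_{21},0,\dots,0)^\top,\qquad a_2=(\beta_{12},1,0,\dots,0)^\top,
\end{equation}
and each other column has a designated entry equal to one.

Let $\theta$ collect the free entries of $A$. Its first coordinate $\beta$ is whichever of $\beta_{21}$ and $\beta_{12}$ is being studied. The parameter space $\Theta$ is a compact set of admissible values, no two of which give the same set of column directions. The last requirement only fixes the labels of $a_3,\dots,a_r$.

\subsection{Marginal associations under LD}

The marginal associations are $R\alpha A^\top$, where $R$ is the LD matrix and $\alpha=(\alpha_Y\;\alpha_H)$. We assume that the genome consists of $N$ LD blocks, with arbitrary LD inside each block. The GWAS estimates in block $i$ are
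\begin{equation}\label{eq:model}
X_i=S_iA^\top+E_i\in\R^{d\times p},\qquad S_i=R_i\alpha_i\in\R^{d\times r}.
\end{equation}
A block with singular LD is expressed in coordinates on the range of $R_i$. Shorter blocks are padded with pure noise to obtain a common $d$.

\begin{assumption}[Summary-statistic error]\label{as:err}
Given $S_1,\dots,S_N$, the errors $E_i$ are independent and centred Gaussian, with known positive definite covariances $\Omega_i$.
\end{assumption}

The covariances may reflect LD, unequal precision and sample overlap.

\begin{assumption}[Random signs]\label{as:sign}
We have $S_i=M_i\diag(\varepsilon_i)$, where $M_1,\dots,M_N$ are arbitrary matrices and $\varepsilon_1,\dots,\varepsilon_N$ are independent and uniform on $\{\pm1\}^r$.
\end{assumption}

The $M_i$ may be fixed, or random with any joint distribution independent of the signs. We call a law \emph{sign-symmetric} if it is unchanged when any source is negated.

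Assumption~\ref{as:sign} holds in distribution whenever the entries of $\alpha$ have independent fair signs given their absolute values. It therefore covers every model in which the effects are independent centred Gaussians given observed or latent annotations. It also follows from the i.i.d.\ InDiE model if that model is required to hold for every allele coding, because recoding one variant then forces its effects to be symmetric.

Fix a level $\gamma\in(0,1)$. A test $\varphi\in[0,1]$ is \emph{exact at $\theta$} if $\E_\theta\varphi=\gamma$ for all $M_1,\dots,M_N$ and all known error covariances. This is the classical notion of a similar test. By continuity of power functions, it includes every unbiased level-$\gamma$ test of an interior point of $\Theta$.

\section{Identification and estimation}\label{sec:id}

\subsection{Noise-corrected estimating functions}

Write $\ip TX=\operatorname{tr}(T^\top X)$ and $v(T)=\operatorname{Var}\ip TE$, dropping the block index. Call $U,V\in\R^{d\times p}$ a \emph{split pair} for $A$ if, for each $l$, either $Ua_l=0$ or $Va_l=0$. Define
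\begin{equation}\label{eq:psi}
\psi_{U,V}(X)=e^{v(U-V)/2}\cos\ip{U-V}X-e^{v(U+V)/2}\cos\ip{U+V}X .
\end{equation}
For any $U$ and $V$, integrating over the Gaussian error gives
\begin{equation}\label{eq:mean}
\E\{\psi_{U,V}(X)\mid S\}=2\sin\ip{UA}S\,\sin\ip{VA}S .
\end{equation}
For a split pair, the two sines involve disjoint sets of sources. Negating one set negates the product, so $\E\psi_{U,V}(X)=0$ for every $M$.

When $q=k=0$, the two contrasts are the structural residuals $X_{\cdot1}-\beta_{12}X_{\cdot2}$ and $X_{\cdot2}-\beta_{21}X_{\cdot1}$. Their errors are generally correlated, so flipping the signs of the observed residuals would not give an exact test. The exponential factors in \eqref{eq:psi} correct for this correlation.

A nonzero matrix annihilates at most $p-1$ columns of $A$. Hence split pairs with $U\ne0$ and $V\ne0$ exist if and only if $k\le q$.

\subsection{Identification of the causal effects}

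For a sign-symmetric random vector $s\in\R^r$ and $b,c\in\R^r$, let
\[
\Lambda_{b,c}(t_1,t_2)=\E\{\sin(t_1b^\top s)\sin(t_2c^\top s)\}.
\]
This function vanishes when the entrywise product $b\circ c$ is zero. We call the law of $s$ \emph{separating} if the converse holds: $\Lambda_{b,c}\equiv0$ implies $b\circ c=0$.

Root-$N$ inference needs the same property to first order. We call the law \emph{regularly separating} if it is separating, has finite second moments, and satisfies the following condition. Whenever $b,c\neq0$, $b\circ c=0$, and the derivative of $\Lambda_{b,c}$ in the direction $(\dot b,\dot c)$ vanishes identically, we have $\dot b\circ c+b\circ\dot c=0$.

\begin{proposition}[Separation is generic]\label{prop:gen}
\leavevmode
\begin{enumerate}
\item[(i)] Among sign-symmetric laws on $\R^r$ with finite second moments, the regularly separating laws contain an open dense set in the $2$-Wasserstein topology.
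\item[(ii)] Independent coordinates with laws $(1-\rho_l)\delta_0+\rho_lN(0,\sigma_l^2)$, where $0<\rho_l<1$ and $\sigma_l>0$, are regularly separating if the numbers $\log\{\rho_l/(1-\rho_l)\}$ are nonzero and have pairwise irrational ratios.
\item[(iii)] If $G_0$ is separating with finite second moments, its mixture with a centred spherical Cauchy law of weight $\eta<1$ is separating.
\end{enumerate}
\end{proposition}

\begin{theorem}[Identification when $k\le q$]\label{thm:id}
Suppose Assumptions~\ref{as:struct}--\ref{as:sign} hold and $k\le q$. Suppose that $S_i^\top u$ is separating for some block $i$ and some $u\in\R^d$. Then any model with the same $k$ and $\Omega_i$ that satisfies these assumptions and gives the same law of $X_i$ has the same columns of $A$, up to scale and order. It also has the same $(\beta_{12},\beta_{21})$.
\end{theorem}

The competing model need not be separating or have any moments. If $R_i$ is invertible, $u$ can be chosen so that $S_i^\top u$ is the effect vector of one variant.

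Separation is a real restriction. It fails for two independent sources with the same law up to scale, because their standardised sum and difference are also sign-symmetric. Settings 1--5 of Mo and Zhao (2026) are of this kind. There, independence excludes a second solution that sign symmetry permits. The coverage statement in Theorem~\ref{thm:main}(i) still applies.

\subsection{More confounders than auxiliary traits}

\begin{theorem}[Impossibility when $k>q$]\label{thm:neg}
Suppose Assumptions~\ref{as:struct}--\ref{as:sign} hold and $k>q$.
\begin{enumerate}
\item[(i)] For every $N$, a test that is exact at one value $\theta_0$ rejects with probability $\gamma$ under every $\theta$ and all effect sizes.
\item[(ii)] Let the law of $S_i$ be a mixture of a sign-symmetric law with a Schwartz density and the standard spherical Cauchy law on $\R^{d\times r}$, the latter with any weight $\eta>0$. For every $A'$ close enough to $A$, there is a sign-symmetric $S_i'$ such that $S_i'A'^\top$ and $S_iA^\top$ have the same law.
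\item[(iii)] Let $q=0$. The conclusion of (ii) also holds if, given latent variances, the effects $\alpha_{jl}$ are independent $N(0,\sigma_{jl}^2)$, and $\max_l\sigma_{jl}\le K\min_l\sigma_{jl}$ for every variant $j$ and a constant $K$.
\end{enumerate}
\end{theorem}

The laws in (ii) are weakly dense among sign-symmetric laws. For i.i.d.\ blocks with such a law, even a conservative confidence set must cover each nearby parameter value with probability at least $1-\gamma$, however large $N$ is. Heavy tails alone do not cause this failure. By Proposition~\ref{prop:gen}(iii), Cauchy contamination preserves identification when $k\le q$.

\subsection{Construction of the confidence set}\label{sec:constr}

Let $k\le q$. For $I\subset\{1,\dots,r\}$ with $|I|,|I^c|\le p-1$, let $\Pi_I(\theta)$ be the orthogonal projection onto $\{a_l:l\in I\}^\perp$. It is smooth in $\theta$. Enumerate the functions
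\[
\mathbf 1\{\Omega_i\in\mathcal B\}\,
\psi_{\tilde U\Pi_I(\theta),\,\tilde V\Pi_{I^c}(\theta)}(X_i)
\]
over all such $I$, all rational matrices $\tilde U,\tilde V$, and all bounded rational boxes $\mathcal B$. Multiply them by sufficiently small positive constants. This gives a vector $\Psi_i(\theta)\in\ell^2$ that satisfies, on a neighbourhood of $\Theta$,
\begin{equation}\label{eq:env}
\|\Psi_i\|\le1,\qquad
\|\partial_\theta\Psi_i\|\le1+\|X_i\|,\qquad
\|\partial^2_\theta\Psi_i\|\le(1+\|X_i\|)^2 .
\end{equation}
Let $N\ge17$. Split the blocks in advance into a pilot sample and a screening sample, each of size $m=\lfloor N^{3/4}\rfloor$, and a main sample of size $n=N-2m$.

\paragraph{Step 1: weights.}
Let $\hat g(\theta)$ be the pilot average of $\Psi_i(\theta)$, and let $\tilde\theta$ minimise $\|\hat g\|$ over $\Theta$. Put $\hat D=\partial_\theta\hat g(\tilde\theta)$, and let $\hat C$ be the pilot average of $\Psi_i(\tilde\theta)\otimes\Psi_i(\tilde\theta)$. With $\lambda=1/\log N$ and $e_1$ the first coordinate vector, set
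\[
\hat w=(\hat C+\lambda)^{-1}\hat D\{\hat D^\top(\hat C+\lambda)^{-1}\hat D\}^{-1}e_1,
\qquad
\hat\sigma^2=\ip{\hat w}{\hat C\hat w}.
\]
If $\hat w$ is undefined or $\hat\sigma=0$, use $\hat w=0$ and $\hat\sigma=1$.

\paragraph{Step 2: screening.}
On the screening sample put $\zeta_i(\theta)=\ip{\hat g(\theta)}{\Psi_i(\theta)}/\|\hat g(\theta)\|$, with $0/0=0$. Let $\varphi_1(\theta)$ be the probability that a sum of independent $\pm1$ variables with means $\zeta_i(\theta)$ exceeds $\{2m\log(N/\gamma)\}^{1/2}$. Let $\gamma_1$ be the same probability with all means zero. Hoeffding's inequality gives $\gamma_1\le\gamma/N$. Define $\gamma_2$ by $(1-\gamma_1)(1-\gamma_2)=1-\gamma$.

\paragraph{Step 3: calibration.}
Number the main sample $1,\dots,n$, and put
\[
\xi_i(\theta)=\ip{\hat w}{\Psi_i(\theta)}/\hat\sigma,\qquad
W_i(\theta)=n^{-1/2}\sum_{j\le i}\xi_j(\theta),\qquad
\bar\xi=\|\hat w\|/\hat\sigma .
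\]
With $\epsilon=\gamma_2(1-\gamma_2)/\log N$ and $Z$ standard normal, let
\begin{equation}\label{eq:J}
J(t,x)=\epsilon+(1-2\epsilon)\,\mathbb P\bigl(|x+\sqrt{1+\epsilon-t}\,Z|>z\bigr),
\qquad 0\le t\le1,
\end{equation}
where $z$ solves $J(0,0)=\gamma_2$. Start from $\pi_0=\gamma_2$ and define
\[
\pi_i=\pi_{i-1}+h_i\xi_i\,\mathbf 1\{|h_i|\bar\xi\le\min(\pi_{i-1},1-\pi_{i-1})\},
\qquad
h_i=n^{-1/2}J_x\Bigl(\frac{i-1}n,W_{i-1}\Bigr).
\]
The process $\pi_i$ tracks the conditional rejection probability of a normal test, and the indicator keeps it in $[0,1]$.

\medskip
Finally, draw one independent uniform variable $\omega$ on $[0,1]$ and set
\[
\varphi(\theta)=1-\{1-\varphi_1(\theta)\}\{1-\pi_n(\theta)\},
\qquad
\mathcal C=\{\theta\in\Theta:\varphi(\theta)\le\omega\}.
\]
The interval for $\beta$ is the closed convex hull of the first coordinates of $\mathcal C$.

\section{Theoretical properties}\label{sec:theory}

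\subsection{Exact coverage and asymptotic length}

The next assumption is used for length and power, but not for coverage.

\begin{assumption}[Sampling conditions]\label{as:iid}
The pairs $(\Omega_i,S_i)$ are i.i.d.\ with a law that does not depend on $N$, and Assumptions~\ref{as:err} and~\ref{as:sign} hold given the $\Omega_i$. The $\Omega_i$ lie in a compact set of positive definite matrices, and $\E\|S_i\|^2<\infty$. For some $u$, the law of $S_i^\top u$ is regularly separating. The true value $\theta_0$ is interior to $\Theta$.
\end{assumption}

Let $\dot\ell$ be the score of one block at $\theta_0$ when the law of $(\Omega,S)$ is held fixed. Let $\tilde\ell$ be its $L^2$ projection onto the closed span of the coordinates of $\Psi(\theta_0)$. Define
\[
\cI=\E(\tilde\ell\tilde\ell^\top),\qquad
\sigma^2=(\cI^{-1})_{11},\qquad
\beta^*=\beta_0+\frac1N\sum_{i=1}^Ne_1^\top\cI^{-1}\tilde\ell_i .
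\]
Write $\Phi$ for the standard normal distribution function and $z_\gamma=\Phi^{-1}(1-\gamma)$.

\begin{theorem}[Exact inference when $k\le q$]\label{thm:main}
Suppose Assumptions~\ref{as:struct}--\ref{as:sign} hold and $k\le q$.
\begin{enumerate}
\item[(i)] For every $N\ge17$, every $\theta\in\Theta$ and all effect sizes,
\[
\mathbb P_\theta(\theta\in\mathcal C)=1-\gamma .
\]
In particular, the interval for $\beta$ has coverage at least $1-\gamma$.
\item[(ii)] Under Assumption~\ref{as:iid}, $\cI$ is nonsingular and the endpoints of the interval are
\[
\beta^*\pm z_{\gamma/2}\,\sigma N^{-1/2}+o_p(N^{-1/2}).
\]
Its midpoint $\hat\beta$ satisfies $\sqrt N(\hat\beta-\beta_0)\to N(0,\sigma^2)$ in distribution.
\end{enumerate}
\end{theorem}

Part (i) remains true for any subfamily of the coordinates of $\Psi$. If $\tilde U$ and $\tilde V$ are supported on the same single row, then \eqref{eq:psi} involves only the error covariance of one variant. Exact coverage is therefore available without knowing the LD within blocks. The randomisation can also be removed. By Markov's inequality, $\{\theta:\varphi(\theta)<1-\delta\}$ has coverage at least $1-\gamma/(1-\delta)$.

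\subsection{Optimality}

Replacing the absolute value in \eqref{eq:J} by a plus or minus sign gives two one-sided versions of $\varphi$. Both are exact.

\begin{theorem}[Local power bound]\label{thm:opt}
Suppose Assumptions~\ref{as:struct}--\ref{as:iid} hold and $k\le q$. Consider alternatives $\theta_0+\dot\theta/\sqrt N$ with the law of $(\Omega,S)$ unchanged.
\begin{enumerate}
\item[(i)] Every sequence of tests that are exact at $\theta_0$ has limiting power at most
\[
\Phi\{(\dot\theta^\top\cI\dot\theta)^{1/2}-z_\gamma\}.
\]
The minimum of this bound over directions with $\dot\theta_1=\tau$ is $\Phi(|\tau|/\sigma-z_\gamma)$. The appropriate one-sided version of $\varphi(\theta_0)$ has this limiting power in every such direction.
\item[(ii)] Suppose $q=k=0$, $\beta_{12}=\beta_{21}=0$ at $\theta_0$, and the errors of the two traits are independent. Then $\cI=\E(\dot\ell\dot\ell^\top)$. The bound in (i) then holds for all level-$\gamma$ tests, including those that know the law of $(\Omega,S)$.
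\end{enumerate}
\end{theorem}

In the setting of (ii), assuming independent direct effects therefore adds no local power.

\section{Discussion and conclusion}\label{sec:disc}

Bi-directional MR does not require independent or identically distributed effect sizes. In the block model studied here, random signs give exact coverage and generically identify both effects. Independence matters for a different reason: it allows arbitrarily many non-Gaussian sources to be separated with two traits. Without it, and with loadings in general position, exact inference needs one further trait for each confounder.

The results have limits. We have not studied the procedure numerically, and its tuning was chosen to simplify the proofs. Coverage allows arbitrarily weak signals, but the efficiency theory concerns a fixed effect distribution. Exactness relies on independent blocks and known Gaussian error laws. Loadings with known zeros can be covered by two hyperplanes more easily and may allow more confounders.

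Theorem~\ref{thm:neg} also leaves room for conservative procedures at particular effect distributions. For example, when second moments exist and $r<p(p+1)/2$, the signal covariance lies in the proper subspace spanned by the $a_la_l^\top$. We do not determine how far such unbounded moment restrictions extend identification beyond $k=q$.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Balan, R., Casazza, P., and Edidin, D. (2006). On signal reconstruction without phase. \emph{Applied and Computational Harmonic Analysis}, 20:345--356.
\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80:1337--1385.
\item Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory}, 16:797--834.
\item Darrous, L., Mounier, N., and Kutalik, Z. (2021). Simultaneous estimation of bi-directional causal effects and heritable confounding from GWAS summary statistics. \emph{Nature Communications}, 12:7274.
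\item Eriksson, J. and Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. \emph{IEEE Signal Processing Letters}, 11:601--604.
\item Finucane, H. K. et al. (2015). Partitioning heritability by functional annotation using genome-wide association summary statistics. \emph{Nature Genetics}, 47:1228--1235.
\item Gazal, S. et al. (2017). Linkage disequilibrium-dependent architecture of human complex traits shows action of negative selection. \emph{Nature Genetics}, 49:1421--1427.
\item Harris, J. (1992). \emph{Algebraic Geometry: A First Course}. Springer.
\item Hyv\"arinen, A. and Hurri, J. (2004). Blind separation of sources that have spatiotemporal variance dependencies. \emph{Signal Processing}, 84:247--254.
\item Ilmonen, P. and Paindaveine, D. (2011). Semiparametrically efficient inference based on signed ranks in symmetric independent component models. \emph{Annals of Statistics}, 39:2448--2476.
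\item Kawanabe, M. and M\"uller, K.-R. (2005). Estimating functions for blind separation when sources have variance dependencies. \emph{Journal of Machine Learning Research}, 6:453--482.
\item Kivva, Y., Salehkaleybar, S., and Kiyavash, N. (2023). A cross-moment approach for causal effect estimation. arXiv:2306.06263.
\item Lacerda, G., Spirtes, P., Ramsey, J., and Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. In \emph{Proceedings of UAI}, 366--374.
\item Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Annals of Statistics}, 16:483--520.
\item Mesters, G. and Zwiernik, P. (2024). Non-independent component analysis. \emph{Annals of Statistics}, 52:2506--2528.
\item Mo, L. and Zhao, Q. (2026). Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291.
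\item Morrison, J., Knoblauch, N., Marcus, J. H., Stephens, M., and He, X. (2020). Mendelian randomization accounting for correlated and uncorrelated pleiotropic effects using genome-wide summary statistics. \emph{Nature Genetics}, 52:740--747.
\item O'Connor, L. J. and Price, A. L. (2018). Distinguishing genetic correlation from causation across 52 diseases and complex traits. \emph{Nature Genetics}, 50:1728--1734.
\item Ribot, A., Seigal, A., and Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.
\item Shafer, G. and Vovk, V. (2001). \emph{Probability and Finance: It's Only a Game!} Wiley.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods}, 18:4335--4358.
\item Tramontano, D., Kivva, Y., Salehkaleybar, S., Drton, M., and Kiyavash, N. (2025). Causal effect identification in lvLiNGAM from higher-order cumulants. arXiv:2506.05202.
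\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Vor\'a\v cek, V. and Orabona, F. (2025). STaR-Bets: sequential target-recalculating bets for tighter confidence intervals. arXiv preprint.
\item Wang, K. and Seigal, A. (2024). Identifiability of overcomplete independent component analysis. arXiv:2401.14709.
\end{list}
\normalsize

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Technical details for the random-sign model}

We use the Fourier transform $\hat\nu(T)=\int e^{i\ip TX}\,\nu(dX)$. For an index set $I$, write $\spn(I)=\spn\{a_l:l\in I\}$.

The first lemma is a form of the classical fact that at most $2p-2$ points in general position are cut out by pairs of hyperplanes (Harris, 1992, Theorem 1.4).

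\begin{lemma}[Two hyperplanes]\label{lem:planes}
Let $a_1,\dots,a_r\in\R^p$ be in general position, with $p\le r\le2p-2$. Suppose $a\ne0$ satisfies $(x^\top a)(y^\top a)=0$ whenever $(x^\top a_l)(y^\top a_l)=0$ for all $l$. Then $a$ is parallel to some $a_l$.
\end{lemma}

For the second lemma, fix $A$ of rank $p$ and a positive definite $\Omega$. Let $f_M$ be the density of $M\diag(\varepsilon)A^\top+E$. Let $\cN$ be the closed linear span of $\{f_M:M\in\R^{d\times r}\}$ in $L^1(\R^{d\times p})$.

\begin{lemma}[Completeness of the estimating functions]\label{lem:complete}
A real even function $f\in L^1(\R^{d\times p})$ belongs to $\cN$ if and only if $\int\psi_{U,V}f=0$ for every split pair with $U\ne0$ and $V\ne0$.
\end{lemma}

We will combine it with the following observation. If $\varphi$ is exact at the parameter defining $A$, then
\begin{equation}\label{eq:multi}
\int(\varphi-\gamma)\prod_{i=1}^Nf_i(X_i)\,dX_i=0
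\qquad\text{for all } f_i\in\cN_i,
\end{equation}
where $\cN_i$ corresponds to $\Omega_i$. Indeed, the left side is a bounded multilinear form on $L^1$ that vanishes when $f_i=f_{M_i}$.

\begin{lemma}[Population moment conditions]\label{lem:pop}
Suppose Assumptions~\ref{as:struct}--\ref{as:iid} hold and $k\le q$. Let $g(\theta)=\E_{\theta_0}\Psi(\theta)$ and $D=\partial_\theta g(\theta_0)$. Then $D=-\E\{\Psi(\theta_0)\dot\ell^\top\}$, the matrix $\cI$ is nonsingular, and $\|g(\theta)\|\ge\kappa\|\theta-\theta_0\|$ on $\Theta$ for some $\kappa>0$.
\end{lemma}

\section{Proofs of the theoretical results}

\subsection{Proof of Lemma~\ref{lem:planes}}

For every index set $I$, the vector $a$ lies in $\spn(I)$ or in $\spn(I^c)$. Otherwise we could choose $x\perp\spn(I)$ and $y\perp\spn(I^c)$, neither orthogonal to $a$.

Suppose $a$ is parallel to no column, and let $K$ be any set of $p$ indices. In the basis indexed by $K$, the vector $a$ has two nonzero coefficients, say at $l$ and $l'$. Thus $a\notin\spn(K\setminus\{l\})$, and so $a\in\spn(K^c\cup\{l\})$. Likewise $a\in\spn(K^c\cup\{l'\})$. The set $K^c\cup\{l,l'\}$ has $r-p+2\le p$ elements and indexes independent vectors. Hence $a\in\spn(K^c)$.

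We have shown that $a$ lies in the span of every $r-p$ columns. Take any $r-p+1$ columns, which are independent, and omit each in turn. This gives $a=0$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:complete}}

Necessity follows from \eqref{eq:mean} and the boundedness of $\psi_{U,V}$. For sufficiency, note that $T'A=TA\diag(\varepsilon)$ makes $\{(T+T')/2,(T-T')/2\}$ a split pair. The hypothesis and the evenness of $f$ therefore give
\begin{equation}\label{eq:compat}
e^{v(T)/2}\hat f(T)=e^{v(T')/2}\hat f(T')
\qquad\text{whenever } T'A=TA\diag(\varepsilon).
\end{equation}

\emph{Removing the noise.}
Let $\nu_0$ be a product of Fej\'er densities on $\R^{d\times r}$. It is sign-symmetric and $\hat\nu_0$ has compact support. Replacing $\hat f(T)$ by $\hat f(T)\hat\nu_0(\delta TA)$ preserves \eqref{eq:compat} and changes $f$ by $o(1)$ in $L^1$ as $\delta\to0$. Since $A$ has rank $p$, we may assume that $\hat f$ has compact support. Then $e^{v/2}\hat f=\hat f_0$ for a real $f_0\in L^1$, because $e^{v/2}$ agrees on that support with an even Schwartz function.

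Now $f$ is the convolution of $f_0$ with the error law. For any finite sign-symmetric signed measure $\mu$, the function $\int f_M\,\mu(dM)$ belongs to $\cN$. It is the convolution of the error law with the image of $\mu$ under $S\mapsto SA^\top$. It thus suffices to approximate $f_0$ in total variation by such images.

\emph{Gluing the reflected copies.}
Let $\cV=\{TA:T\in\R^{d\times p}\}$. Push $f_0$ forward by a right inverse of $S\mapsto SA^\top$. The Fourier transform $F_0$ of the resulting measure satisfies $F_0(TA)=\hat f_0(T)$. Enumerate the diagonal sign matrices as $\Delta_1,\dots,\Delta_{2^r}$, and put
\[
\cV_j=\cV\Delta_j,\qquad
F_j(L)=F_0(L\Delta_j),\qquad
\chi_j(L)=\exp\{-\operatorname{dist}(L,\cV_j)^2/\delta^2\}.
\]
By \eqref{eq:compat}, $F_j=F_l$ on $\cV_j\cap\cV_l$. Each $\chi_j$ is the Fourier transform of a Gaussian probability measure. Hence
\[
F=\sum_jF_j\,\chi_j\prod_{i<j}(1-\chi_i)
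\]
is the Fourier transform of a finite signed measure. The weights in this sum add to $1-\prod_j(1-\chi_j)$, which equals one on every $\cV_l$. Therefore
\begin{equation}\label{eq:glue}
F-F_l=\sum_j(F_j-F_l)\,\chi_j\prod_{i<j}(1-\chi_i)
\qquad\text{on }\cV_l .
\end{equation}

For a finite signed measure $\nu$, let $\|\hat\nu\|_l$ be the total variation of its orthogonal projection onto $\cV_l$. This seminorm depends only on the restriction of $\hat\nu$ to $\cV_l$. It is submultiplicative, and $\|1-\chi_i\|_l\le2$. We claim that
\begin{equation}\label{eq:ditkin}
\|(F_j-F_l)\chi_j\|_l\to0\qquad(\delta\to0).
\end{equation}

Write $\cV_l=\mathcal K\oplus\mathcal K'$ orthogonally, with $\mathcal K=\cV_j\cap\cV_l$. On $\cV_l$, the function $F_j-F_l$ is the transform of a measure $\nu$ whose marginal on $\mathcal K$ is zero. Disintegrate $\nu$ with respect to the marginal of $|\nu|$ on $\mathcal K$. Almost every fibre measure $\nu_x$ on $\mathcal K'$ has total mass zero. Multiplication by $\chi_j$ convolves each fibre with a Gaussian law $\Gamma_\delta$ that is nondegenerate on $\mathcal K'$ and has scale $1/\delta$. Thus
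\[
\|\nu_x*\Gamma_\delta\|_{\rm TV}
\le\int\|\Gamma_\delta(\cdot-y)-\Gamma_\delta\|_{\rm TV}\,|\nu_x|(dy)\to0 .
\]
Dominated convergence in $x$ proves \eqref{eq:ditkin}. If $\mathcal K'=\{0\}$, then $\nu=0$ and the claim is immediate.

By \eqref{eq:glue} and \eqref{eq:ditkin}, $\|F-F_l\|_l\to0$ for all $l$. Let $\mu$ have transform $2^{-r}\sum_lF(L\Delta_l)$. It is sign-symmetric. Since $F_l(TA\Delta_l)=\hat f_0(T)$, its image under $S\mapsto SA^\top$ converges to $f_0$ in total variation. \qed

\subsection{Proof of Proposition~\ref{prop:gen}}

\emph{Part (i).}
With $\sinc x=\sin(x)/x$, define
\[
K(b,w,t;s)=\sum_lw_ls_l^2\sinc(tb_ls_l)\prod_{j\ne l}\cos(tb_js_j).
\]
Averaging over the signs of $s$ gives
\begin{equation}\label{eq:K}
\partial_{t_2}\Lambda_{b,c}(t,0)
=\E\{(c^\top s)\sin(tb^\top s)\}
=t\,\E K(b,b\circ c,t;s).
\end{equation}
Consider the following condition.

\smallskip
\noindent(C) For all unit vectors $b$ and $w$, the function $t\mapsto\E K(b,w,t;s)$ is not identically zero.
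\smallskip

By rescaling, (C) extends to all nonzero $b$ and $w$, so \eqref{eq:K} shows that it implies separation. Finite second moments make $\Lambda$ twice continuously differentiable in all its arguments. At a point with $b\circ c=0$, the derivative of \eqref{eq:K} in the direction $(\dot b,\dot c)$ is $t\,\E K(b,\dot b\circ c+b\circ\dot c,t;s)$, because $\E K$ is linear in $w$ and continuous in $b$. Hence (C) implies regular separation.

To see that (C) is open, let laws converging in the $2$-Wasserstein topology violate it at unit vectors $(b_n,w_n)$. Pass to a subsequence along which these vectors converge. Since $K$ is continuous and $|K|\le\|s\|^2$, the limit law violates (C) at the limit point.

For density, fix unit vectors $b$ and $w$. The entire function $s\mapsto K(b,w,1;s)$ has the nonzero quadratic term $\sum_lw_ls_l^2$. It is a sum of polynomials times exponentials with nonzero frequencies, so it is not a polynomial. It therefore has infinitely many nonzero homogeneous parts.

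Since $t^2K(b,w,t;s)=K(b,w,1;ts)$, the functions $K(b,w,t;\cdot)$, $t\in\R$, span an infinite-dimensional space. Otherwise, differentiation in $t$ would put all those homogeneous parts in a finite-dimensional space. We can thus choose $t_1,\dots,t_{2r}$ and points $s^{(1)},\dots,s^{(2r)}$ for which the matrix $\{K(b,w,t_i;s^{(j)})\}$ is invertible. It remains invertible in a neighbourhood of $(b,w)$. Cover the product of unit spheres by finitely many such neighbourhoods, and list all their points.

Let $G$ be a compactly supported sign-symmetric law; such laws are dense. Add to $G$ a mass $\lambda_j>0$ spread uniformly over the sign changes of the $j$th listed point, and normalise. Fix one neighbourhood and all the masses that do not belong to it. Failure of (C) at a point $(b,w)$ of this neighbourhood determines its $2r$ masses as a smooth function of $(b,w)$. The pair $(b,w)$ has $2r-2$ dimensions, so these mass vectors form a Lebesgue null set. By Fubini's theorem, (C) holds for almost every $(\lambda_j)$, and in particular for arbitrarily small masses.

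\medskip
\emph{Part (ii).}
Let $\phi_l(x)=1-\rho_l+\rho_le^{-\sigma_l^2x^2/2}$ be the characteristic functions. The complex zeros of $\phi_l$ satisfy
\[
\sigma_l^2x^2/2=\log\{\rho_l/(1-\rho_l)\}+i\pi(2j+1),\qquad j\in\mathbb Z .
\]
Comparing the ratios of imaginary to real parts shows that no zero of $\phi_l$ is a real multiple of a zero of $\phi_{l'}$ for $l'\ne l$.

If $\Lambda_{b,c}\equiv0$, then $\prod_l\phi_l(t_1b_l+t_2c_l)=\prod_l\phi_l(t_1b_l-t_2c_l)$ on $\mathbb C^2$. Suppose $b_lc_l\ne0$, and let $x$ be a zero of $\phi_l$. Some factor $l'$ on the right vanishes on the whole line $t_1b_l+t_2c_l=x$. Hence $(b_{l'},-c_{l'})=\kappa(b_l,c_l)$ for a real $\kappa$ with $\phi_{l'}(\kappa x)=0$. Since $b_lc_l\ne0$, we have $l'\ne l$, a contradiction.

If $b\circ c=0$ and the derivative of $\Lambda_{b,c}$ in the direction $(\dot b,\dot c)$ vanishes, then logarithmic differentiation gives
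\[
t_1\sum_{l:c_l\ne0}\dot b_l\frac{\phi_l'}{\phi_l}(t_2c_l)
+t_2\sum_{l:b_l\ne0}\dot c_l\frac{\phi_l'}{\phi_l}(t_1b_l)=0 .
\]
The terms have distinct poles, so all their coefficients vanish. This is $\dot b\circ c+b\circ\dot c=0$.

\medskip
\emph{Part (iii).}
Let $\eta>0$, and suppose $\Lambda_{b,c}\equiv0$ for the mixture. For some scale $\kappa>0$, the Cauchy component contributes
\[
\tfrac\eta2\bigl(e^{-\kappa\|t_1b-t_2c\|}-e^{-\kappa\|t_1b+t_2c\|}\bigr).
\]
Along $t_1=t_2=t\downarrow0$, the contribution of $G_0$ is $O(t^2)$. Hence $\|b-c\|=\|b+c\|$, so $b\perp c$ and the Cauchy contribution vanishes identically. The contribution of $G_0$ then vanishes too, which gives $b\circ c=0$. \qed

\subsection{Proof of Theorem~\ref{thm:id}}

Let $(A',S')$ be a competing model. Dividing characteristic functions by that of the error shows that $SA^\top$ and $S'A'^\top$ have the same law. Take $x,y$ with $(A'^\top x)\circ(A'^\top y)=0$. The pair $(u^\top S'A'^\top x,\;u^\top S'A'^\top y)$ is unchanged in law when its first entry is negated. The same is then true with $(A,S)$ in place of $(A',S')$. Thus $\Lambda_{A^\top x,A^\top y}\equiv0$ for $s=S^\top u$, and separation gives $(x^\top a_l)(y^\top a_l)=0$ for every $l$.

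Lemma~\ref{lem:planes}, applied to the columns of $A'$, shows that each $a_l$ is parallel to one of them. Both matrices have $r$ distinct column directions, so the two sets of directions coincide.

Exactly two of these directions lie in the plane of the first two coordinates. This follows from general position if $p\ge3$, and from $r=2$ if $p=2$. By \eqref{eq:cols}, either the causal effects agree or these two directions are exchanged. An exchange would give $\beta_{21}'\beta_{12}=\beta_{12}'\beta_{21}=1$. This is incompatible with stability of both models, as in Lacerda et al.\ (2008) and Mo and Zhao (2026). \qed

\subsection{Proof of Theorem~\ref{thm:neg}}

Here $r\ge2p-1$, so every split pair has $U=0$ or $V=0$.

\emph{Part (i).}
By Lemma~\ref{lem:complete}, the spaces $\cN_i$ at $\theta_0$ contain every even integrable function. Under any $\theta$ and any $M_1,\dots,M_N$, the blocks are independent with even densities. Equation \eqref{eq:multi} gives the result.

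\medskip
\emph{Part (ii).}
We first construct a sign-invariant extension operator. For $L\in\R^{d\times r}$ with columns $L_l$, put $\mathsf q(L)=(L_lL_l^\top)_{l\le r}$. Let $A'$ be near $A$, so that it is in general position.

If $\mathsf q(TA')=\mathsf q(T'A')$, then $(T+T',T-T')$ is a split pair, so $T'=\pm T$. If the derivative of $T\mapsto\mathsf q(TA')$ at $T\ne0$ vanishes in the direction $\dot T$, then $(T,\dot T)$ is a split pair, so $\dot T=0$. By homogeneity, $T\mapsto\mathsf q(TA')/\|\mathsf q(TA')\|$ is therefore a smooth embedding of the projective space of $\R^{d\times p}$ into a sphere.

The image is compact and depends smoothly on $A'$. For all $A'$ near $A$, the nearest-point retraction onto it is defined and smooth on one fixed tubular neighbourhood, with derivatives bounded uniformly in $A'$. Choose a smooth cutoff supported in this neighbourhood and equal to one on all these images. Compose the cutoff and the retraction with $\mathsf q/\|\mathsf q\|$, invert the embedding, and rescale. We obtain two functions of $L\ne0$:
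\begin{itemize}
\item a smooth function $\chi$, homogeneous of degree zero, with $\chi(TA')=1$;
\item a map $\mathsf t$ into $(\R^{d\times p}\setminus\{0\})/\pm$, smooth near the support of $\chi$ and homogeneous of degree one, with $\mathsf t(TA')=\pm T$.
\end{itemize}
Both are invariant under sign changes of the columns of $L$. On the support of $\chi$ we have $\|\mathsf t(L)\|\asymp\|L\|$, uniformly in $A'$.

Let $G$ be the law of $S$. Then $\hat G(L)=(1-\eta)\hat G_0(L)+\eta e^{-\|L\|}$, where $\hat G_0$ is a Schwartz function. Put
\[
f(T)=\hat G(TA)-\hat G(TA'),\qquad
F(L)=\chi(L)f\{\mathsf t(L)\},\qquad F(0)=0 .
\]
The function $F$ is well defined because $f$ is even. Write $\delta=\|A-A'\|$ and $K=dr+2$. Expressing $f$ as an integral of $\nabla\hat G$ along the segment from $TA'$ to $TA$ gives
\[
|\partial^\nu f(T)|\lesssim\delta\,\|T\|^{1-|\nu|}(1+\|T\|)^{-K},\qquad|\nu|\le K .
\]
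By homogeneity and the chain rule, $F$ satisfies the same bounds in $L$.

Split $F$ by a smooth dyadic partition of unity. Integration by parts shows that the piece with $\|L\|\asymp2^j$ has inverse Fourier transform bounded at $S$ by a constant times
\[
\delta\,2^{j(dr+1)}(1+2^j)^{-K}(1+2^j\|S\|)^{-K}.
\]
Summing over $j\in\mathbb Z$, the inverse transform $\check F$ satisfies $|\check F(S)|\lesssim\delta(1+\|S\|)^{-dr-1}$. It is real and sign-symmetric, and its integral is $F(0)=0$.

The Cauchy density is a positive multiple of $(1+\|S\|^2)^{-(dr+1)/2}$. Hence $G'=G+\check F$ is a sign-symmetric probability law when $\delta$ is small. Finally, $\hat G'(TA')=\hat G(TA')+f(T)=\hat G(TA)$, as required.

\medskip
\emph{Part (iii).}
For three pairwise non-parallel vectors in $\R^2$, the matrices $a_la_l^\top$ span all symmetric $2\times2$ matrices. For $A'$ near $A$ we may therefore write
\[
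a_la_l^\top=a_l'a_l'^\top+\sum_{l'}c_{ll'}a_{l'}'a_{l'}'^\top,
\qquad c_{ll'}=O(\|A-A'\|).
\]
Put $\sigma_{jl'}'^2=\sigma_{jl'}^2+\sum_lc_{ll'}\sigma_{jl}^2$. These numbers are nonnegative once $rK^2\max|c_{ll'}|\le1$. Moreover, $\sum_l\sigma_{jl}^2a_la_l^\top=\sum_l\sigma_{jl}'^2a_l'a_l'^\top$ for every variant. Conditionally independent Gaussian effects with the new variances give the same law of $\alpha A^\top$, and hence of $S_iA^\top$. \qed

\subsection{Proof of Lemma~\ref{lem:pop}}

The model for $(\Omega,S,X)$ is a conditional Gaussian shift with finite information, so it is differentiable in quadratic mean. This property is preserved when $S$ is unobserved, with the score replaced by its conditional expectation (Le Cam and Yang, 1988). Since $\Psi$ is bounded and continuous in $\theta$, differentiating $\E_\theta\Psi(\theta)=0$ gives $D=-\E(\Psi\dot\ell^\top)=-\E(\Psi\tilde\ell^\top)$.

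Write $A_0=A(\theta_0)$. For an admissible $I$ and $x_0,y_0\in\R^p$, put
\[
x(\theta)=\Pi_I(\theta)x_0,\quad y(\theta)=\Pi_{I^c}(\theta)y_0,\quad
b(\theta)=A_0^\top x(\theta),\quad c(\theta)=A_0^\top y(\theta).
\]
Take $\tilde U=t_1ux_0^\top$, $\tilde V=t_2uy_0^\top$, and a box containing all values of $\Omega$. By \eqref{eq:mean}, the corresponding estimating function has mean $2\Lambda_{b(\theta),c(\theta)}(t_1,t_2)$. The mean and its $\theta$-derivative are continuous in $(\tilde U,\tilde V)$, so identities for rational matrices extend to these choices.

If $g(\theta)=0$, separation gives $b(\theta)\circ c(\theta)=0$ for all $I$, $x_0$ and $y_0$. Every pair of hyperplanes covering the columns of $A(\theta)$ arises in this way. By Lemma~\ref{lem:planes}, $A(\theta)$ and $A_0$ have the same column directions. Hence $\theta=\theta_0$.

Now suppose $D\dot\theta=0$, and let dots denote derivatives at $\theta_0$ in this direction. Fix $l$, and take $I\ni l$ with $|I|=p-1$. Let $x\ne0$ be normal to $\spn(I)$. Since $|I^c|+1\le p$, we can choose $y\perp\spn(I^c)$ with $c_l=y^\top a_l\ne0$. Here $b_l=0$, so regular separation gives $\dot b_l=0$.

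Differentiating $x(\theta)^\top a_l(\theta)=0$ gives $x^\top\dot a_l=-\dot b_l=0$. Thus $\dot a_l\in\spn(I)$ for every such $I$. Intersecting these spans inside one basis shows that $\dot a_l$ is a multiple of $a_l$. One entry of $a_l$ is fixed at one, so $\dot a_l=0$. Therefore $\dot\theta=0$.

Hence $D$ is injective, and $D=-\E(\Psi\tilde\ell^\top)$ shows that $\cI$ is nonsingular. Injectivity gives the lower bound on $\|g\|$ near $\theta_0$. Continuity and compactness give it on the rest of $\Theta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (i).}
Condition on all the $M_i$ and $\Omega_i$ and on the pilot sample. At the true $\theta$, the remaining $\Psi_i(\theta)$ are independent with mean zero. The function $\varphi_1$ is affine in each $\zeta_i$, so $\E\varphi_1=\gamma_1$. Since $|\xi_i|\le\bar\xi$, the process $\pi_i$ stays in $[0,1]$. It is a martingale, so $\E\pi_n=\gamma_2$. The screening and main samples are conditionally independent. Hence $\E\{1-\varphi(\theta)\}=(1-\gamma_1)(1-\gamma_2)=1-\gamma$. The argument applies equally to the one-sided versions.

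\medskip
\emph{Part (ii).}
Call a quantity \emph{negligible} if it is $O_p(N^{-\kappa})$ for some $\kappa>0$. Multiplication by powers of $\log N$ preserves negligibility. Let $\Theta_N=\{\theta:\|\theta-\theta_0\|\le N^{-1/3}\}$.

\emph{Screening.}
Let $\bar g$ be the screening average of $\Psi_i$. For fixed $\theta$, we have $\E\|\hat g-g\|\le m^{-1/2}$. Apply the bounded-differences inequality on a grid of mesh $1/m$, and use \eqref{eq:env} between grid points. This gives
\[
\sup_\Theta\|\hat g-g\|+\sup_\Theta\|\bar g-g\|=O_p\{(\log N/m)^{1/2}\}.
\]
By Lemma~\ref{lem:pop},
\[
\sum_i\zeta_i(\theta)\ge\kappa m\|\theta-\theta_0\|-O_p\{(m\log N)^{1/2}\}
\]
uniformly on $\Theta$. Since $mN^{-1/3}\gg(m\log N)^{1/2}$, Hoeffding's inequality shows that $\varphi_1\to1$ in probability, uniformly outside $\Theta_N$. On any ball of radius $O(N^{-1/2})$ about $\theta_0$, we instead have $|\sum_i\zeta_i|\le m\|\bar g\|=O_p(m^{1/2})$ uniformly. There $\varphi_1\to0$ uniformly in probability.

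\emph{Weights.}
Define $\mathsf T:\ell^2\to L^2$ by $\mathsf Tw=\ip w{\Psi(\theta_0)}$, and put $C=\mathsf T^*\mathsf T$. Then $D=-\mathsf T^*\dot\ell^\top$. By the spectral theorem, as $\lambda\to0$,
\[
\mathsf T(C+\lambda)^{-1}D=-\mathsf T\mathsf T^*(\mathsf T\mathsf T^*+\lambda)^{-1}\dot\ell^\top\to-\tilde\ell^\top
\quad\text{in }L^2,
\qquad
D^\top(C+\lambda)^{-1}D\to\cI .
\]
Let $w_\lambda$ be defined like $\hat w$, with $(C,D)$ in place of $(\hat C,\hat D)$. Then
\[
D^\top w_\lambda=e_1,\qquad
\|w_\lambda\|=O(\log N),\qquad
\mathsf Tw_\lambda\to-e_1^\top\cI^{-1}\tilde\ell\ \text{ in }L^2 .
\]
The uniform bound above gives $\|\tilde\theta-\theta_0\|=O_p(N^{-3/8}\log N)$. By \eqref{eq:env} and $\E\|X\|^2<\infty$, the same bound holds for $\|\hat D-D\|$ and $\|\hat C-C\|$. Consequently $\|\hat w-w_\lambda\|=O_p(N^{-1/3})$, $\hat\sigma\to\sigma$ in probability, and $\bar\xi=O_p(\log N)$. Also, $\E\{\xi_i(\theta_0)^2\mid\text{pilot}\}-1$ is negligible.

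Expand $W_n$ about $\theta_0$ on $\Theta_N$. The quadratic remainder is $O_p(N^{1/2-2/3}\log N)$. Replacing the linear term by $\sqrt n(\beta-\beta_0)/\hat\sigma$ costs $O_p(N^{1/2-2/3})$. A conditional variance bound gives $W_n(\theta_0)=\sqrt n(\beta_0-\beta^*)/\hat\sigma+o_p(1)$. Thus
\begin{equation}\label{eq:W}
\sup_{\theta\in\Theta_N}\bigl|W_n(\theta)-\sqrt n(\beta-\beta^*)/\hat\sigma\bigr|=o_p(1).
\end{equation}

\emph{Calibration.}
We have $J_t+J_{xx}/2=0$, and the derivatives of $J$ of order at most three are bounded by a power of $\log N$. Taylor's formula gives
\begin{equation}\label{eq:hedge}
J(j/n,W_j)-\gamma_2-\sum_{i\le j}h_i\xi_i
=\frac1{2n}\sum_{i\le j}J_{xx}\Bigl(\frac{i-1}n,W_{i-1}\Bigr)(\xi_i^2-1)+\text{negligible},
\end{equation}
uniformly in $j$ and $\theta$.

Divide the main sample into consecutive batches of length $\lfloor N^{1/4}\rfloor$. Within a batch, the arguments of $J_{xx}$ change by $O_p(N^{-1/4}\log N)$, uniformly in $\theta$. Replacing $J_{xx}$ by its value at the start of the batch therefore has negligible total cost. An incomplete batch is also negligible. The remaining sum in \eqref{eq:hedge} is at most a power of $\log N$ times
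\[
\frac1n\sum_{\text{batches}}\Bigl|\sum_{i\in\text{batch}}\{\xi_i(\theta)^2-1\}\Bigr| .
\]
At $\theta_0$, the conditional mean of this expression given the pilot is at most
\[
|\E\{\xi_i(\theta_0)^2\mid\text{pilot}\}-1|+\bar\xi^2\lfloor N^{1/4}\rfloor^{-1/2},
\]
which is negligible. By \eqref{eq:env}, moving to $\theta\in\Theta_N$ changes the expression by $O_p(\bar\xi^2N^{-1/3})$ uniformly. Hence the left side of \eqref{eq:hedge} is negligible, uniformly in $j$ and $\theta\in\Theta_N$.

The function $J$ takes values in $[\epsilon,1-\epsilon]$ with $\epsilon\asymp1/\log N$, and $\max_i|h_i|\bar\xi$ is negligible. Induction on $i$ now shows that, with probability tending to one, all the indicators in Step 3 equal one for all $\theta\in\Theta_N$. Therefore
\begin{equation}\label{eq:pi}
\sup_{\theta\in\Theta_N}|\pi_n(\theta)-J\{1,W_n(\theta)\}|=o_p(1).
\end{equation}

\emph{Conclusion.}
We have $z\to z_{\gamma/2}$, and $J(1,x)\to\mathbf 1\{|x|>z_{\gamma/2}\}$ uniformly outside any neighbourhood of $\pm z_{\gamma/2}$. Fix a small $\delta>0$. The screening bounds, \eqref{eq:W} and \eqref{eq:pi} give two statements with probability tending to one. First, $\mathcal C$ contains no point with $\sqrt N|\beta-\beta^*|/\sigma>z_{\gamma/2}+\delta$. Second, it contains every point with $\sqrt N|\beta-\beta^*|/\sigma\le z_{\gamma/2}-\delta$ whose other coordinates equal those of $\theta_0$. This proves the endpoint expansion. The central limit theorem for $\beta^*$ gives the last assertion.

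For the one-sided versions, the same argument gives
\begin{equation}\label{eq:oneside}
\varphi(\theta_0)=\mathbf 1\{\pm\sqrt N(\beta_0-\beta^*)/\sigma>z_\gamma\}+o_p(1).
\end{equation}
\qed

\subsection{Proof of Theorem~\ref{thm:opt}}

\emph{Part (i).}
Put $\rho=\dot\theta^\top(\dot\ell-\tilde\ell)$, and let $f(\cdot\mid\Omega)$ be the conditional density of $X$ at $\theta_0$. All the model densities and estimating functions are even in $X$, so $\rho$ is even. It has mean zero and is orthogonal to every coordinate of $\Psi(\theta_0)$.

Rational boxes determine finite measures. Hence, for almost every $\Omega$, we have $\int\psi_{U,V}\,\rho f(\cdot\mid\Omega)=0$ for all the countably many pairs used in $\Psi$. These are dense among split pairs with $U\ne0$ and $V\ne0$. By continuity and Lemma~\ref{lem:complete}, $\rho f(\cdot\mid\Omega)\in\cN$. The density $f(\cdot\mid\Omega)$ also belongs to $\cN$. For exact tests $\varphi_N$, equation \eqref{eq:multi} therefore gives
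\begin{equation}\label{eq:sim}
\E_{\theta_0}\Bigl\{(\varphi_N-\gamma)\prod_{i=1}^N(1+t\rho_i/\sqrt N)\Bigr\}=0
\qquad\text{for all }t\in\R .
\end{equation}

From any subsequence, extract a further one along which
\[
\Bigl(\varphi_N,\;N^{-1/2}\sum_i\dot\theta^\top\tilde\ell_i,\;N^{-1/2}\sum_i\rho_i\Bigr)
\to(\varphi_\infty,Z_1,Z_2)
\]
in distribution under $\theta_0$. The variables $Z_1$ and $Z_2$ are independent centred normals, with variances $v_1=\dot\theta^\top\cI\dot\theta$ and $v_2=\E\rho^2$. The product in \eqref{eq:sim} converges jointly to $\exp(tZ_2-t^2v_2/2)$, and its second moment is at most $e^{t^2v_2}$. Thus $\E\{(\varphi_\infty-\gamma)e^{tZ_2}\}=0$ for all $t$. Uniqueness of Laplace transforms gives $\E(\varphi_\infty\mid Z_2)=\gamma$.

By local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorems 7.2 and 6.6), the power converges along the subsequence to
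\[
\E\bigl(\varphi_\infty\,e^{Z_1-v_1/2}\,e^{Z_2-v_2/2}\bigr).
\]
The Neyman--Pearson lemma, applied conditionally on $Z_2$, bounds this by $\Phi(v_1^{1/2}-z_\gamma)$.

The minimum of $v_1$ subject to $\dot\theta_1=\tau$ is $\tau^2/\sigma^2$. Since $\E(e_1^\top\cI^{-1}\tilde\ell\,\dot\ell^\top)=e_1^\top$, Le Cam's third lemma gives $\sqrt N(\beta^*-\beta_0)\to N(\tau,\sigma^2)$ under each of these alternatives. Contiguity and \eqref{eq:oneside} give the stated limiting power.

\medskip
\emph{Part (ii).}
Negating the second column of $X$ maps the model at $(\beta_{21},\beta_{12})$ to the model at $(-\beta_{21},-\beta_{12})$. This uses sign symmetry and the independence of the two error columns. Hence $\dot\ell$ is odd under this reflection at $\theta_0=0$.

At $\theta_0=0$, each function in \eqref{eq:psi} is a multiple of $\sin\ip UX\sin\ip VX$, with $U$ and $V$ supported on different columns. It is therefore odd under the same reflection, and so is $\rho$. However, $\rho f(\cdot\mid\Omega)$ belongs to $\cN$, and every element of $\cN$ is invariant under the reflection. It follows that $\rho=0$ for every $\dot\theta$, so $\tilde\ell=\dot\ell$. The Neyman--Pearson lemma then gives the bound for every level-$\gamma$ test of the simple null hypothesis. \qed

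\end{document}
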